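# Risk Bounds for Subset Selection under a Sup-Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the risk bounds of Barron, Birgé and Massart, selecting $D$ basis functions among $N$ from $n$ observations costs a term of order $D\log N/n$. We determine how far this can be improved when the basis is uniformly bounded and a bound on the unknown function is given. Assume that $D\le n$ and $n^2\le N\le\exp(n^{1/6})$. For the trigonometric basis, in density estimation and in Gaussian regression with uniform random design, the minimax quadratic risk over bounded functions with at most $D$ nonzero coefficients is of order

$$\frac{D\log N}{n}\wedge\sqrt{\frac Dn}.$$

The logarithmic bound is therefore optimal up to $D\asymp n/\log^2N$ and no further, and consistent estimation is possible if and only if $D=o(n)$. We also obtain the exact order for $\ell^q$ constraints with $q\le1$.

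The upper bounds hold for every uniformly bounded orthonormal system and are reached by a single penalized estimator, defined by exhaustive search. They come from an entropy bound whose leading term does not involve $N$. Examples show that the bound on the basis, the bound on the approximating functions and some restriction on $N$ are all needed.

*Key words and phrases.* Model selection, Subset selection, Minimax risk, Metric entropy, Riesz products.

## 1 Introduction

Suppose that an unknown function $s$ is estimated by a combination of $D$ elements of an orthonormal system of size $N$, the elements being chosen from the data. If $D\le\sqrt N$, the logarithm of the number of possible choices is of order $D\log N$. The theory of Barron, Birgé and Massart (1995), hereafter BBM, turns this count into a penalty, and then into a risk bound, of order $D\log N/n$.

That theory makes boundedness assumptions in order to control an empirical process. In Section 3.2.3 of BBM, a density with a known upper bound is estimated by selecting up to about $\sqrt n/\log^2n$ elements of the Fourier basis among $N=n^l$. In their Theorem 3, which deals with regression and allows any dimension, each linear model is intersected with a ball of $\mathbb L^\infty$. While studying ellipsoids, BBM also point out that positivity may shrink a parameter set so much that their upper bound ceases to be optimal. Our purpose is to measure this effect for subset selection.

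The effect turns out to change the rate. For the Fourier basis and $n^2\le N\le\exp(n^{1/6})$, we show that no estimator improves on $D\log N/n$ as long as $D\le n/\log^2N$. For $n/\log^2N\le D\le n$ the minimax risk is of order $\sqrt{D/n}$, whatever the value of $N$ in this range. For instance, a bounded function with $n/\log\log n$ unknown frequencies among $n^{100}$ can be estimated consistently, although naming an arbitrary set of that many frequencies takes far more than $n$ bits. The upper bound uses no arithmetic property of the basis, only its orthonormality and boundedness.

The logarithmic factor is well understood when the functions are not constrained pointwise. It is necessary in Gaussian sequence models [Donoho and Johnstone (1994), Birgé and Massart (2001)] and in linear regression [Raskutti, Wainwright and Yu (2011), Rigollet and Tsybakov (2011)]. Sharp rates containing this factor are also known for aggregation [Bunea, Tsybakov and Wegkamp (2007), Wang, Paterlini, Gao and Yang (2014)]. There the lower bounds may use an unfavorable dictionary, and Proposition 2 below shows why this matters. General results such as those of Yang and Barron (1999) reduce our problem to an entropy computation but do not carry it out.

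That boundedness restricts a spectrum is a classical theme of harmonic analysis. The closest results we know concern the discrete cube. Sanyal (2019) shows that the spectrum of a Boolean function with $D$ nonzero Walsh coefficients spans a space of dimension $O(\sqrt D\log D)$. Haviv and Regev (2015) show that identifying such a function exactly still takes at least of order $D\log(N/D)$ random examples. Eskenazis, Ivanisvili and Streck (2023) prove that bounded polynomials of low degree have a small $\mathbb L^2$-entropy. To our knowledge, no earlier bound removes the logarithm for bounded sparse expansions when $N$ is a power of $n$.

The proof borrows three ideas. The reduction of entropy to a count of shattered sets is due to Mendelson and Vershynin (2003), following Pajor (1985) and Alon, Ben-David, Cesa-Bianchi and Haussler (1997). Riesz products come from the theory of Sidon sets; for their use with bounded orthonormal systems and tensor products, see Bourgain and Lewko (2017). Describing a set by a few of its elements, together with a larger set that they determine, is the container method of Kleitman and Winston (1982). The new ingredient is a convex functional that governs both the Riesz product and the containers. The lower bound rests on a theorem of Spencer (1985).

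Section 2 states the results. Section 3 proves the lower bound and examines the assumptions. Section 4 proves the entropy bound and the upper bound on the risk. Auxiliary lemmas are gathered in Section 5.

## 2 The framework and the main results

Let $\mu$ be a known probability measure and $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ a real orthonormal system in $\mathbb L^2(\mu)$ with

$$|\Lambda|=N\ge2\qquad\text{and}\qquad\|\varphi_\lambda\|_\infty\le\Phi\quad\text{for all }\lambda .$$

Necessarily $\Phi\ge1$. We put $L=\log N$ and write $\|\cdot\|$ and $d$ for the norm and distance of $\mathbb L^2(\mu)$. The system is called *trigonometric* if $\mu$ is Lebesgue measure on $[0,1]$ and the system contains $\sqrt2\cos(2\pi jx)$ for $1\le j\le N/2$.

The letter $\kappa$ denotes positive numerical constants, and $C$ denotes constants depending only on the indicated quantities. A set is *$\varepsilon$-separated* if any two of its points are at distance larger than $\varepsilon$.

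### 2.1 Sampling schemes and contrast

The unknown function satisfies $\|s\|_\infty\le\xi$ for a known $\xi\ge1$. We observe i.i.d. variables $Z_1,\dots,Z_n$ in one of two schemes.

**Density estimation:** $Z_i=X_i$ has density $1+s$ with respect to $\mu$. Suprema over $s$ are then restricted to functions for which $1+s$ is a density. We set $\zeta_t(x)=t(x)-\int t\,d\mu$.

**Regression:** $Z_i=(X_i,Y_i)$ with $Y_i=s(X_i)+W_i$, where $X_i$ has law $\mu$ and $W_i$ is standard normal and independent of $X_i$. We set $\zeta_t(x,y)=y\,t(x)$.

In both cases $\zeta_t$ is linear in $t$ and has mean $\langle s,t\rangle$. With $\nu_n$ the centered empirical measure, our contrast is

$$\gamma_n(t)=\|t\|^2-\frac2n\sum_{i=1}^n\zeta_t(Z_i)=\|t-s\|^2-\|s\|^2-2\nu_n(\zeta_t).\tag{2.1}$$

### 2.2 The sieves

For $0\le q\le1$ and an integer $D\ge1$ we define, with the convention $0^0=0$,

$$\mathcal F_q(D)=\Big\{t=\sum_{\lambda\in\Lambda}\beta_\lambda\varphi_\lambda\ \Big|\ \sum_\lambda|\beta_\lambda|^q\le D^{1-q/2},\ \ \|t\|\le1,\ \ t\ge-1\ \ \mu\text{-a.e.}\Big\},$$

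$$S_q(D)=\{t\mid t/\xi\in\mathcal F_q(D),\ \|t\|_\infty\le\xi\}.$$

Thus $S_0(D)$ consists of the functions bounded by $\xi$ with at most $D$ nonzero coefficients. It is the union of the $D$-dimensional sieves to which Theorem 3 of BBM applies in subset selection.

The coefficients of any element of $\mathcal F_q(D)$ satisfy

$$\sum_\lambda|\beta_\lambda|^r\le D^{1-r/2}\qquad\text{for }q\le r\le2,\tag{2.2}$$

$$\sum_\lambda(\beta_\lambda^2\wedge a^2)\le(a^2D)^{1-q/2}\qquad\text{for }a>0.\tag{2.3}$$

The first bound is Hölder's inequality between the exponents $q$ and $2$; it shows that the classes increase with $q$. The second follows from $\beta^2\wedge a^2\le a^{2-q}|\beta|^q$.

### 2.3 Lower and upper bounds

The statistical results use the following assumption.

**N** *One has $n\ge2$ and $n^2\le N\le\exp(n^{1/6})$.*

It holds for $N=n^l$ with $l\ge2$ and $n$ large. It forces $n>e^{22}$, hence $L>44$; we make no attempt to obtain realistic constants. For $1\le D\le n$ let

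$$\rho_q(D)=\Big(\frac{DL}n\Big)^{1-q/2}\wedge\Big(\frac Dn\Big)^{(2-q)/(4-q)}.\tag{2.4}$$

Under **N** one has $L/n\le\rho_q(D)\le1$.

**Theorem 1** *Assume that the system is trigonometric and that* **N** *holds. In both schemes, for $0\le q\le1$ and $1\le D\le n$, every estimator $\tilde s$ satisfies*

$$\sup_{s\in S_q(D)}\mathbb E_s\|s-\tilde s\|^2\ge\kappa_1\,\rho_q(D).$$

To reach this bound, let $\mathcal M_n=\{0,1/n,\dots,1\}\times\{1,\dots,n\}$. For $m=(q,D)\in\mathcal M_n$, let $T_m$ be a maximal $\xi\sqrt{\rho_q(D)}$-separated subset of $S_q(D)$.

**Theorem 2** *Consider any orthonormal system bounded by $\Phi$ and assume that* **N** *holds. Let $\mathrm{pen}(m)=C_1(\Phi,\xi)\rho_q(D)$ for a suitable constant $C_1$, and let $\hat s$ minimize $\gamma_n(t)+\mathrm{pen}(m)$ over $m\in\mathcal M_n$ and $t\in T_m$. In both schemes, whenever $\|s\|_\infty\le\xi$,*

$$\mathbb E_s\|s-\hat s\|^2\le\inf_{0\le q\le1,\ 1\le D\le n}\big\{6\,d^2(s,S_q(D))+C_2(\Phi,\xi)\,\rho_q(D)\big\}.$$

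**Remarks:**

- For a trigonometric system, under **N**, the minimax risk over $S_q(D)$ is thus of order $\rho_q(D)$, and $\hat s$ attains it without knowing $q$ or $D$. The two extreme cases are
$$\rho_0(D)=\frac{DL}n\wedge\Big(\frac Dn\Big)^{1/2},\qquad\rho_1(D)=\Big(\frac{DL}n\Big)^{1/2}\wedge\Big(\frac Dn\Big)^{1/3}.$$
- The first term of (2.4) is the usual rate for $\ell^q$-balls. For every $q$, it is the smaller of the two exactly when it is at most $1/\log N$.
- The gain can be unbounded even where the usual rate tends to zero. For $q=0$ and $D\asymp nL^{-3/2}$, the two terms are of order $L^{-1/2}$ and $L^{-3/4}$.

Theorem 2 derives from the next result, which does not require **N**.

**Theorem 3 (Main Theorem)** *Consider any orthonormal system of $N\ge2$ functions bounded by $\Phi$. For $0\le q\le1$, $D\ge1$ and $0<\varepsilon\le1$, every $\varepsilon$-separated subset $A$ of $\mathcal F_q(D)$ satisfies*

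$$\log|A|\le\kappa_2\Big[\Phi^2D\,\varepsilon^{-4/(2-q)}+\sqrt D\,\log^3N\Big].$$

In particular, the entropy of $\mathcal F_0(D)$ is $O(\Phi^2D/\varepsilon^2)$ as soon as $\log N\le D^{1/6}$. The only pointwise constraint in Theorem 3 is the positivity of $1+t$.

### 2.4 An outline of the argument

A large separated set must shatter many sets $I\subset\Lambda$, in the sense that the coefficients indexed by $I$ can be pushed up or down at will. It is therefore enough to count these sets.

Given such an $I$, we choose the directions at random and integrate $1+t$ against a Riesz product with the opposite signs. The linear part of the product gives a large negative contribution. Since the integral is nonnegative, the terms of higher order must compensate, so they must correlate with few basis functions. This forces a certain convex functional $\Psi$ to be large at every sufficiently spread weight on $I$.

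We then draw elements of $I$ one by one, always among those at which the gradient of $\Psi$ is small, so that $\Psi$ stays small. If many choices were available for a long time, averaging over the draws would give a spread weight with small $\Psi$. Hence most of $I$ soon lies in the set where the gradient is large. That set is small by Bessel's inequality, and it is determined by the few elements already drawn.

## 3 Lower bounds and further examples

We use the set of words $\Omega\subset\{1,\dots,Q\}^k$, with $Q=\lceil4e^{K/4}\rceil$, provided by Lemma 5. For $\omega\in\Omega$ and $1\le i\le k$ put

$$e_{i,\omega}(x)=\sqrt2\cos\big(2\pi[2(i-1)Q+2\omega_i-1]x\big).$$

The frequencies are odd, and distinct pairs $(i,\omega_i)$ give distinct frequencies. We shall always have $k\le n\le\sqrt N$, $K\le L$ and $L\ge44$. The frequencies are then at most $2kQ\le10N^{3/4}\le N/2$, so these functions belong to any trigonometric system. Since two words differ in more than $k/2$ places, for $\omega\ne\omega'$ and arbitrary signs,

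$$\Big\|\sum_i\sigma_ie_{i,\omega}-\sum_i\sigma_i'e_{i,\omega'}\Big\|^2\ge k.\tag{3.1}$$

### 3.1 Proof of Theorem 1

We use the following theorem of Spencer (1985). For any $M\times k$ matrix with $M\ge k$ and entries in $[-1,1]$, some vector of $\{-1,1\}^k$ has an image of sup-norm at most $\kappa\sqrt{k\log(2M/k)}$.

Write $\rho=\rho_q(D)$ and choose

$$K=L\wedge\rho^{-1},\qquad k=\lfloor n\rho/K\rfloor,\qquad\alpha^2=cK/n,$$

where $c\le1/64$ is a numerical constant to be fixed. Since $1\le K\le L\le n\rho\le n$, we have $1\le k\le n$ and $kK\ge n\rho/2\ge22$.

By Bernstein's inequality for derivatives, the sup-norm of a trigonometric polynomial of degree at most $2kQ$ is at most twice its maximum modulus on the regular grid of $14kQ$ points. Applying Spencer's theorem on this grid, we find for each $\omega$ signs such that $s_\omega=\alpha\sum_i\sigma_ie_{i,\omega}$ satisfies

$$\|s_\omega\|_\infty^2\le\kappa\alpha^2k\log(28Q)\le\kappa'\alpha^2kK\le\kappa'c\rho K\le\kappa'c.$$

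We fix $c$ so that $\kappa'c\le1$. Then $\|s_\omega\|_\infty\le1$ and $1+s_\omega$ is a density. Moreover

$$k\alpha^q\le\rho\,(n/K)^{1-q/2}\le D^{1-q/2}.$$

The last inequality comes from the first term of (2.4) if $K=L$, and from the second if $K=1/\rho$. Hence $s_\omega\in S_q(D)$.

Finally $n\|s_\omega\|^2=ckK$, and by (3.1) the squared mutual distances are at least $k\alpha^2\ge c\rho/2$. Lemma 5 bounds the maximal risk from below by $c\rho/16$. □

### 3.2 The role of the assumptions

The three propositions below hold in both schemes. Their proofs apply Lemma 5 with $k=D$, $K=L$ and $\alpha^2=L/(64n)$.

**The approximating functions must be bounded.** Let $\bar S(D)$ be the set of all combinations of at most $D$ elements of the system.

**Proposition 1** *Assume that the system is trigonometric, that* **N** *holds and that $1\le D\le n/L$. For every estimator $\tilde s$ there is a parameter $s$ with*

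$$\|s\|_\infty\le1,\qquad d^2(s,\bar S(D))\le e^{-n/(DL)},\qquad\mathbb E_s\|s-\tilde s\|^2\ge\kappa\,DL/n.$$

**Proof:** Let $v=D\alpha^2\le1/64$ and $f_\omega=\alpha\sum_i\sigma_ie_{i,\omega}$, with independent uniform signs. Let $s_\omega$ be $f_\omega$ clipped to $[-1,1]$. Hoeffding's inequality gives $\mathbb P[|f_\omega(x)|>u]\le2e^{-u^2/(4v)}$, so that

$$\mathbb E\|f_\omega-s_\omega\|^2\le\int_0^\infty4u\,e^{-(1+u)^2/(4v)}du\le8v\,e^{-1/(4v)}\le\frac v{16}\wedge e^{-n/(DL)}.$$

For each $\omega$, fix signs achieving this bound. The frequencies being odd, $s_\omega(x+1/2)=-s_\omega(x)$, so $1+s_\omega$ is a density. Also $\|s_\omega\|^2\le v$, and by (3.1) the mutual distances are at least $\sqrt v/2$. Lemma 5 gives a risk of at least $v/32$. □

Taking $D\asymp nL^{-3/2}$ shows that $S_0(D)$ cannot be replaced by $\bar S(D)$ in Theorem 2. When the bias is measured from the full linear models, the logarithmic term of BBM remains necessary beyond $D\asymp n/L^2$, even for bounded $s$.

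**The basis must be bounded.**

**Proposition 2** *Assume* **N** *and $1\le D\le n/L$. There is an orthonormal system of $N$ functions with $\Phi=\sqrt{2D}$ for which the minimax risk over $S_0(D)$ is at least $\kappa DL/n$.*

**Proof:** On $[0,1]$ consider the orthonormal functions

$$\varphi_{i,j}(x)=\sqrt{2D}\cos(2\pi jDx)\,\mathbf 1_{[(i-1)/D,\,i/D)}(x),\qquad1\le i\le D,\quad j\ge1.$$

Keep $N$ of them, including all those with $j\le Q$. The functions $s_\omega=\alpha\sum_i\varphi_{i,\omega_i}$ have mean zero and sup-norm $\alpha\sqrt{2D}\le1$. Their squared norms equal $D\alpha^2$, and their squared mutual distances are at least $D\alpha^2$. Lemma 5 applies. □

**The system cannot be too large.**

**Proposition 3** *Assume that the system is trigonometric, $N\ge n^2$ and $44\le L\le n$. For $D=\lfloor\sqrt{n/L}\rfloor$, the minimax risk over $S_0(D)$ is at least $\kappa(L^3/n)^{1/4}\sqrt{D/n}$.*

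**Proof:** The functions $s_\omega=\alpha\sum_ie_{i,\omega}$ are bounded by $\sqrt2D\alpha\le1$. By (3.1) and Lemma 5 the risk is at least $D\alpha^2/8\ge\kappa\sqrt{L/n}$. It remains to note that $L/D\ge(L^3/n)^{1/2}$. □

Theorem 2 therefore fails when $n^{1/3}\ll\log N\le n$. We do not know whether it holds for $\log N$ between $n^{1/6}$ and $n^{1/3}$.

## 4 The Main Theorem and its application

In Sections 4.1 to 4.3 we fix $q$, $D$ and $\varepsilon$, identify a function with its coefficient vector, and define $a>0$ by

$$(a^2D)^{1-q/2}=\varepsilon^2/256,\qquad\text{so that}\qquad D\le a^{-2}\le16^4D\,\varepsilon^{-4/(2-q)}.\tag{4.1}$$

### 4.1 Shattered sets

**Definition 1** *Let $I\subset\Lambda$ and $h\in(a\mathbb Z)^I$. A nonempty set $A\subset\mathbb R^\Lambda$ shatters the pair $(I,h)$ if for every $\sigma\in\{-1,1\}^I$ there is $\beta\in A$ with*

$$\sigma_\lambda(\beta_\lambda-h_\lambda)\ge a\qquad\text{for all }\lambda\in I.$$

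*The empty pair is always shattered. We call $I$ a shattered set if $\mathcal F_q(D)$ shatters $(I,h)$ for some $h$.*

The following variant of the counting argument of Mendelson and Vershynin (2003) is proved in Section 5.

**Lemma 1** *A nonempty $\varepsilon$-separated set $A\subset\mathcal F_q(D)$ shatters at least $|A|^{1/2}$ pairs.*

Suppose that $\mathcal F_q(D)$ shatters $(I,az)$ with $z\in\mathbb Z^I$. Choosing $\sigma$ with $\sigma_\lambda z_\lambda\ge0$ and using $\sum\beta_\lambda^2\le1$, we get $\sum_{\lambda\in I}(|z_\lambda|+1)^2\le a^{-2}$. The number of such $z$ is at most

$$e^{a^{-2}}\Big(\sum_{j\in\mathbb Z}e^{-(|j|+1)^2}\Big)^{|I|}\le e^{a^{-2}}.$$

Consequently

$$|I|\le a^{-2},\qquad\text{and each }I\text{ occurs in at most }\exp(a^{-2})\text{ shattered pairs.}\tag{4.2}$$

### 4.2 A consequence of positivity

The functions $\psi_\lambda(x,y)=\varphi_\lambda(x)\varphi_\lambda(y)$ are orthonormal in $\mathbb L^2(\mu\otimes\mu)$ and bounded by $\Phi^2$. For $p\in[0,\infty)^\Lambda$ set

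$$\Gamma_p=\sum_\lambda p_\lambda\psi_\lambda,\qquad\Psi(p)=\iint G(\Gamma_p)\,d\mu\,d\mu,\qquad G(z)=\cosh z-1-\frac{z^2}2.$$

Since $G$ is convex, so is $\Psi$.

**Lemma 2** *Let $I$ be a shattered set and let $p\in[0,\Phi^{-2}]^\Lambda$ vanish outside $I$. If $\Psi(p)\le3/D$, then $\sum_\lambda\sqrt{p_\lambda}\le10/a$.*

**Proof:** Let $\sigma$ be uniform on $\{-1,1\}^I$, and let $t^\sigma=\sum\beta^\sigma_\lambda\varphi_\lambda\in\mathcal F_q(D)$ be given by Definition 1. Put $\tau_\lambda=\sqrt{p_\lambda/6}$ and

$$w^\sigma=\prod_{\lambda\in I}(1-\sigma_\lambda\tau_\lambda\varphi_\lambda)=1-\sum_{\lambda\in I}\sigma_\lambda\tau_\lambda\varphi_\lambda+u^\sigma,$$

where $u^\sigma$ collects the terms of degree at least two in $\sigma$. Both $w^\sigma$ and $1+t^\sigma$ are nonnegative, so

$$0\le\int(1+t^\sigma)w^\sigma d\mu=\int w^\sigma d\mu+\int t^\sigma d\mu-\sum_{\lambda\in I}\sigma_\lambda\tau_\lambda\beta^\sigma_\lambda+\langle t^\sigma,u^\sigma\rangle.$$

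We have $\mathbb E\int w^\sigma d\mu=1$, $\int t^\sigma d\mu\le1$ and $\mathbb E[\sigma_\lambda\beta_\lambda^\sigma]\ge\mathbb E[\sigma_\lambda h_\lambda]+a=a$. We bound the last term by Hölder's inequality, (2.2) with $r=4/3$, and Jensen's inequality. This gives

$$a\sum_\lambda\tau_\lambda\le2+\Big(D\sum_{\eta\in\Lambda}\mathbb E\langle u^\sigma,\varphi_\eta\rangle^4\Big)^{1/4}.\tag{4.3}$$

The inequality of Bonami (1970) states that, for real coefficients $c_B$,

$$\mathbb E\Big(\sum_{B\subset I}c_B\prod_{\lambda\in B}\sigma_\lambda\Big)^4\le\Big(\sum_{B\subset I}3^{|B|}c_B^2\Big)^2.$$

Since $3\tau_\lambda^2=p_\lambda/2$, it yields, with $g(z)=e^z-1-z$,

$$\begin{aligned}
\big(\mathbb E\langle u^\sigma,\varphi_\eta\rangle^4\big)^{1/2}
&\le\sum_{B\subset I,\ |B|\ge2}\ \Big(\prod_{\lambda\in B}\frac{p_\lambda}2\Big)\Big\langle\prod_{\lambda\in B}\varphi_\lambda,\varphi_\eta\Big\rangle^2\\
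&\le\sum_{r\ge2}\frac1{r!}\sum_{\lambda_1,\dots,\lambda_r}\Big(\prod_{i=1}^r\frac{p_{\lambda_i}}2\Big)\langle\varphi_{\lambda_1}\cdots\varphi_{\lambda_r},\varphi_\eta\rangle^2
=\langle g(\Gamma_p/2),\psi_\eta\rangle .
\end{aligned}$$

The second step adds the nonnegative terms with repeated indices. The last scalar product is that of $\mathbb L^2(\mu\otimes\mu)$. By Bessel's inequality and Lemma 4(i),

$$\sum_\eta\mathbb E\langle u^\sigma,\varphi_\eta\rangle^4\le\iint g(\Gamma_p/2)^2\,d\mu\,d\mu\le3\Psi(p)\le9/D.$$

Now (4.3) gives $a\sum\tau_\lambda\le4$, and $4\sqrt6<10$. □

### 4.3 Counting the shattered sets

Put

$$\bar L=\lceil\log(eN)\rceil,\qquad\delta=1/\lceil4\bar L\sqrt D\rceil,\qquad M=\bar L/\delta,\qquad\theta=\delta/\Phi^2.$$

Then $M$ is an integer, $M\le5\bar L^2\sqrt D$, $\theta\le\delta\le1/4$ and $M\delta^2\le1/(4\sqrt D)$.

To distinct indices $\lambda_1,\dots,\lambda_j$, with $j\ge0$, we attach

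$$\Gamma_j=\theta\sum_{i\le j}\psi_{\lambda_i},\qquad\Psi_j=\iint G(\Gamma_j)\,d\mu\,d\mu,\qquad\mathcal C_j=\Big\{\lambda\in\Lambda\ \Big|\ \langle G'(\Gamma_j),\psi_\lambda\rangle>\frac{e^{-j\delta}}D\Big\}.$$

The sets $\mathcal C_j$ are the containers. The sequence is *admissible* if $j\le M$ and $\lambda_{i+1}\notin\mathcal C_i$ for all $0\le i<j$.

**Lemma 3** *For an admissible sequence, $\Psi_j\le3/D$ and $|\mathcal C_j|\le3De^{3j\delta}$.*

**Proof:** For $i<j$, apply Lemma 4(iii) with $z=\Gamma_i$ and $y=\theta\psi_{\lambda_{i+1}}$, and integrate. Since $\lambda_{i+1}\notin\mathcal C_i$ and $\iint\Gamma_i^2=i\theta^2\le i\delta^2$, we get

$$\Psi_{i+1}\le(1+2\delta^2)\Psi_i+\delta e^{-i\delta}/D+(i+1)\delta^4.$$

As $\Psi_0=0$ and $\sum_{i\ge0}\delta e^{-i\delta}\le1+\delta$, it follows that

$$\Psi_j\le e^{2M\delta^2}\Big(\frac{1+\delta}D+M^2\delta^4\Big)\le\frac{\sqrt e}D\Big(\frac54+\frac1{16}\Big)\le\frac3D.$$

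Next $|\Gamma_j|\le j\delta$, so Bessel's inequality and Lemma 4(ii) give

$$|\mathcal C_j|\,e^{-2j\delta}D^{-2}\le\iint G'(\Gamma_j)^2\,d\mu\,d\mu\le e^{j\delta}\Psi_j\le3e^{j\delta}/D.\qquad\square$$

**Proposition 4** *The number of shattered sets is at most $\exp\big(609\,\Phi^2a^{-2}+10\bar L^3\sqrt D\big)$.*

**Proof:** *A random description.* Fix a shattered set $I$. Start from $U=I$ and, for $j=0,\dots,M-1$, perform the following two operations.

(a) If $U\neq\emptyset$ and $|U\cap\mathcal C_j|\ge|U|/2$, remove $U\cap\mathcal C_j$ from $U$. Call this set a *batch*, removed at time $j$.

(b) If $U$ is now empty, stop. Otherwise put $U_j=U$ and $V_j=U_j\setminus\mathcal C_j$. Draw $\lambda_{j+1}$ uniformly from $V_j$ and remove it from $U$.

Operation (a) ensures that $|V_j|\ge|U_j|/2$. Let $J\le M$ be the number of draws; the sequence $\lambda_1,\dots,\lambda_J$ is admissible. Let $R_0,R_1,\dots$ be the batches and $j_0<j_1<\cdots$ their times. Let $R_*$ be what remains of $U$ at the end, which is empty unless $J=M$. Then $I$ is the union of the drawn indices, the batches and $R_*$.

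Each batch takes at least half of $U$, so that

$$|R_i|\le2^{-i}|I|\qquad\text{and}\qquad\sum_ii|R_i|\le2|I|.\tag{4.4}$$

An element of $R_i$ belongs to $U_j$ for all $j<j_i$, and an element of $R_*$ belongs to $U_j$ for all $j<M$. Hence

$$H:=\delta\sum_{j<J}|U_j|\ \ge\ \delta\sum_ij_i|R_i|+\bar L|R_*|.\tag{4.5}$$

*The mean of $H$.* Define

$$p_\lambda=\theta\,\mathbb P\big[\lambda\in\{\lambda_1,\dots,\lambda_J\}\big]=\theta\,\mathbb E\sum_{j<J}\frac{\mathbf 1_{\{\lambda\in V_j\}}}{|V_j|}.$$

This weight vanishes outside $I$ and is bounded by $\Phi^{-2}$. Since $\Gamma_p=\mathbb E\,\Gamma_J$, convexity and Lemma 3 give $\Psi(p)\le\mathbb E\Psi_J\le3/D$. Lemma 2 therefore applies to $p$.

Consider the random sequences $x_\lambda(j)=\mathbf 1_{\{\lambda\in V_j\}}|V_j|^{-1/2}$ for $j<J$, extended by zero, with the Hilbert norm $(\mathbb E\sum_jx(j)^2)^{1/2}$. The norm of $x_\lambda$ is $\sqrt{p_\lambda/\theta}$, and $\sum_\lambda x_\lambda(j)=|V_j|^{1/2}$ for $j<J$. By the triangle inequality,

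$$\frac{10}a\ge\sum_\lambda\sqrt{p_\lambda}\ge\Big(\theta\,\mathbb E\sum_{j<J}|V_j|\Big)^{1/2}\ge\Big(\frac{\mathbb EH}{2\Phi^2}\Big)^{1/2}.$$

For each shattered set $I$ we may thus select one run of the procedure with $H\le H_0=200\,\Phi^2a^{-2}$.

*The number of selected runs.* The sequence $(\lambda_1,\dots,\lambda_J)$ and the set of batch times can be chosen in at most $(N+1)^M2^M\le e^{2\bar LM}$ ways. Fix such a choice. It determines the containers $\mathcal C_{j_i}$, without any further reference to $I$.

To each family of sets $R_i\subset\mathcal C_{j_i}$ and $R_*\subset\Lambda$, assign the weight

$$e^{-\bar L|R_*|}\prod_i\big(2^{-i}e^{-3j_i\delta}\big)^{|R_i|}.$$

By Lemma 3, the sum of all these weights is

$$(1+e^{-\bar L})^N\prod_i\big(1+2^{-i}e^{-3j_i\delta}\big)^{|\mathcal C_{j_i}|}\le\exp\Big(1+3D\sum_{i\ge0}2^{-i}\Big)\le e^{7D}.$$

By (4.2), (4.4) and (4.5), a family coming from a selected run has weight at least $\exp(-2a^{-2}-3H_0)$. The drawn sequence and the family together determine $I$. The number of shattered sets is therefore at most

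$$\exp\big(2\bar LM+7D+2a^{-2}+3H_0\big).$$

We conclude with $M\le5\bar L^2\sqrt D$, $D\le a^{-2}$ and $\Phi\ge1$. □

**Proof of Theorem 3:** The set $A$ is finite, being separated and bounded in a finite-dimensional space. Lemma 1, (4.2) and Proposition 4 give

$$\tfrac12\log|A|\le610\,\Phi^2a^{-2}+10\bar L^3\sqrt D.$$

The theorem follows from (4.1) and $\bar L\le4\log N$. □

### 4.4 Application to the penalized estimator

**Proof of Theorem 2:** *The size of the models.* Let $m=(q,D)$ and $\rho=\rho_q(D)$. The set $T_m/\xi$ is a $\sqrt\rho$-separated subset of $\mathcal F_q(D)$. We claim that

$$\log|T_m|\le\kappa\Phi^2n\rho.\tag{4.6}$$

Suppose first that $\rho=(D/n)^{(2-q)/(4-q)}$. Then $D\rho^{-2/(2-q)}=n\rho$, and **N** gives $\sqrt DL^3\le\sqrt{Dn}\le n\rho$. So (4.6) follows from Theorem 3 with $\varepsilon=\sqrt\rho$.

Suppose next that $\rho=(DL/n)^{1-q/2}$. Round each coefficient toward zero to a multiple of $b=\sqrt{L/(16n)}$. By (2.3), $\sum(\beta_\lambda^2\wedge b^2)\le\rho/4$. Rounding thus moves a point by at most $\sqrt\rho/2$, so it is injective on $T_m/\xi$. It also leaves at most $\rho/(4b^2)=4n\rho/L$ nonzero entries. The position and value of such an entry can be chosen in at most $2N/b\le8N\sqrt n$ ways. Therefore

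$$|T_m|\le(1+8N\sqrt n)^{4n\rho/L}\le e^{8n\rho},$$

which proves (4.6).

*Deviations.* Let $\|v\|_\infty\le2\xi$ and $r\ge2$. In the density scheme,
$$\mathbb E|v(X_1)|^r\le(1+\xi)(2\xi)^{r-2}\|v\|^2.$$
In the regression scheme,
$$\mathbb E|Y_1v(X_1)|^r\le r!\,\mathbb E[e^{\xi+|W_1|}]\,(2\xi)^{r-2}\|v\|^2.$$
By Bernstein's inequality, $\nu_n(\zeta_v)\le C(\xi)(\|v\|\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$. Hence, for some $C_0=C_0(\xi)$,

$$\mathbb P\big[2\nu_n(\zeta_v)>\|v\|^2/4+C_0x/n\big]\le e^{-x}\qquad\text{for all }x>0.\tag{4.7}$$

Since $\log|\mathcal M_n|\le2L\le2n\rho$, (4.6) allows us to choose $C_1$ so that

$$\mathrm{pen}(m)\ge C_0\big(\log|T_m|+\log|\mathcal M_n|\big)/n\qquad\text{for all }m\in\mathcal M_n.$$

Fix $m$ and $t_0\in T_m$. By (4.7) and a union bound, with probability at least $1-e^{-x}$,

$$2\nu_n(\zeta_{t-t_0})\le\|t-t_0\|^2/4+\mathrm{pen}(m')+C_0x/n\qquad\text{for all }m'\in\mathcal M_n,\ t\in T_{m'}.$$

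On this event, (2.1) and the definition of $\hat s$ imply

$$\|\hat s-s\|^2\le\|t_0-s\|^2+\tfrac14\|\hat s-t_0\|^2+\mathrm{pen}(m)+C_0x/n.$$

Using $\|\hat s-t_0\|^2\le2\|\hat s-s\|^2+2\|t_0-s\|^2$ and integrating in $x$, we obtain

$$\mathbb E\|\hat s-s\|^2\le3\|t_0-s\|^2+2\,\mathrm{pen}(m)+2C_0/n.$$

By the maximality of $T_m$, some $t_0$ satisfies $\|t_0-s\|^2\le2d^2(s,S_q(D))+2\xi^2\rho$. As $\rho\ge1/n$, this proves the bound for $(q,D)\in\mathcal M_n$.

For a general $q$, let $q'=\lceil nq\rceil/n$. Then $S_q(D)\subset S_{q'}(D)$ by (2.2). Both exponents in (2.4) decrease by at most $1/n$ when $q$ is replaced by $q'$, so $\rho_{q'}(D)\le n^{1/n}\rho_q(D)\le2\rho_q(D)$. □

## 5 Appendix

**Proof of Lemma 1:** We follow Mendelson and Vershynin (2003). The one change is that (2.3) is used to find a splitting coordinate at a scale $a$ independent of $N$.

*Splitting.* Let $|A|\ge2$. We claim that for some $\lambda\in\Lambda$ and $b\in a\mathbb Z$, the sets

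$$A_+=\{\beta\in A\mid\beta_\lambda\ge b+a\},\qquad A_-=\{\beta\in A\mid\beta_\lambda\le b-a\}$$

satisfy

$$|A_+|^{1/2}+|A_-|^{1/2}>|A|^{1/2}.\tag{5.1}$$

Suppose not. Take $\beta$ uniform on $A$, fix $\lambda$, and put $X=\beta_\lambda/a$ and $v=\mathbb E[X^2\wedge1]$. If $j$ is an integer with $y=\mathbb P[X>j]\le1/2$, the failure of (5.1) at $b=(j+1)a$ gives

$$\mathbb P[X>j+2]\le(1-\sqrt{1-y})^2\le y^2\le y/2.$$

By iteration,

$$\mathbb E(X-j)_+^2\le\sum_{i\ge0}(8i+4)\,\mathbb P[X>j+2i]\le24\,\mathbb P[X>j].$$

The symmetric bound holds for the lower tail. There are two cases.

- If $\mathbb P[|X|>1]\le1/2$, we use the tail bounds at $\pm1$ and get $\mathbb EX^2\le(1+\sqrt{24})^2v\le60v$.
- Otherwise $v>1/2$. We use them at $j$ and $j+1$, where $j$ is the integer part of a median, and get $\mathbb E(X-j-\frac12)^2\le(\frac12+\sqrt{24})^2\le60v$.

In both cases $\operatorname{Var}\beta_\lambda\le60\,\mathbb E[\beta_\lambda^2\wedge a^2]$. By (2.3) and (4.1), $\sum_\lambda\operatorname{Var}\beta_\lambda\le60\varepsilon^2/256<\varepsilon^2/4$. But if $\beta'$ is an independent copy of $\beta$, separation gives

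$$\sum_\lambda\operatorname{Var}\beta_\lambda=\tfrac12\mathbb E\|\beta-\beta'\|^2\ge\varepsilon^2/4.$$

This contradiction proves (5.1). In particular, $A_+$ and $A_-$ are nonempty proper subsets of $A$.

*Induction.* A pair shattered by $A_+$ or by $A_-$ is shattered by $A$. Suppose that $(I,h)$ is shattered by both. Then $\lambda\notin I$, since otherwise $h_\lambda\ge b+2a$ and $h_\lambda\le b-2a$. Adjoining $\lambda$ with the level $b$ gives a pair shattered by $A$ but by neither $A_+$ nor $A_-$, and distinct pairs give distinct new pairs.

The number of pairs shattered by $A$ is therefore at least the sum of the numbers for $A_+$ and $A_-$. A singleton shatters the empty pair, so the lemma follows from (5.1) by induction on $|A|$. □

**Lemma 4** *Let $G(z)=\cosh z-1-z^2/2$ and $g(z)=e^z-1-z$. For all real $z$:*

*(i) $g(z/2)^2\le3G(z)$;*

*(ii) $G'(z)^2\le e^{|z|}G(z)$;*

*(iii) $G(z+y)\le G(z)+G'(z)y+\delta^2\,[2G(z)+z^2+\delta^2]$ whenever $|y|\le\delta\le1$.*

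**Proof:** Since $0\le g(z)\le g(|z|)$ and $G$ is even, we may take $z\ge0$ in (i) and (ii).

(i) Squaring the power series gives $g(z/2)^2\le\sum_{r\ge4}z^r/r!$. The even terms add up to $G(z)$. Each odd term is at most the sum of its two neighbors, because $r/z+z/(r+1)\ge1$ for $z>0$.

(ii) Since $G''=\cosh-1$ increases on $[0,\infty)$,
$$G'(z)^2=2\int_0^zG'G''\le2G''(z)G(z)\le e^zG(z).$$

(iii) For $|v|\le\delta$, the identity $\cosh(z+v)+\cosh(z-v)=2\cosh z\cosh v$ gives

$$G''(z+v)\le2(\cosh z\cosh v-1)\le4(\cosh z-1)+2\delta^2=4G(z)+2z^2+2\delta^2.$$

Taylor's formula concludes the proof. □

The last lemma is the usual combination of the Varshamov–Gilbert bound with Fano's inequality.

**Lemma 5** *Let $k\ge1$ be an integer, $K\ge1$, $kK\ge22$ and $Q=\lceil4e^{K/4}\rceil$. There is a set $\Omega\subset\{1,\dots,Q\}^k$ with $|\Omega|\ge e^{kK/8}$, any two elements of which differ in more than $k/2$ places.*

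*Moreover, in either scheme, let $(s_\omega)_{\omega\in\Omega}$ be parameters with $n\|s_\omega\|^2\le kK/64$ and squared mutual distances at least $v>0$. Then every estimator has quadratic risk at least $v/8$ at some $s_\omega$.*

**Proof:** At most $2^kQ^{k/2}$ words lie within Hamming distance $k/2$ of a given word. A maximal set with the required property thus has at least $(\sqrt Q/2)^k\ge e^{kK/8}$ elements.

In both schemes, the Kullback–Leibler divergence of the law of the sample under $s_\omega$ from its law under $s=0$ is at most $n\|s_\omega\|^2$. By Fano's inequality, any rule for identifying $\omega$ errs with average probability at least

$$1-\frac{kK/64+\log2}{kK/8}\ge\frac12.$$

Apply this to the rule that selects the $s_\omega$ closest to the estimator. When it errs, the squared loss is at least $v/4$. □
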